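\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\def\vv{{\mathbf v}}
\def\bA{{\mathbf A}}
\def\one{{\mathbf 1}}
\def\EE{{\mathbb E}}
\def\CN{{\mathcal{CN}}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Detection resolution of the multitaper F-test]{The detection resolution of Thomson's multitaper F-test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far apart the lines of a spectrum must be for Thomson's multitaper $F$-test to find all of them, in a search over all frequencies with vanishing false alarm probability. We consider $N$ samples, complex stationary Gaussian noise, and any number of lines of comparable power. At a sufficiently high signal-to-noise ratio, the critical separation is asymptotic to $\frac{\Gamma(1/4)^2}{2\pi^2}\frac{\sqrt{\log N}}{N}$. It is attained by keeping about $42\%$ of the first $2NW$ Slepian tapers, and no orthonormal tapers do better, even on noise-free data. If the noise spectrum is unknown and is required to be low only near the lines, then no detector improves on the order $\sqrt{\log N}/N$. The best constant is then $\sqrt2/\pi$, and an eigenvalue-weighted $F$-test attains it.
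\end{abstract}

\maketitle

\section{Introduction}

Slepian's discrete prolate spheroidal sequences (DPSS) and wave functions (DPSWF) \cite{Slepian} entered time series analysis through Thomson's multitaper method \cite{Thomson}; see \cite{PW,KRD}. One part of that method, the harmonic $F$-test, is a standard way to find spectral lines in noise of unknown color. Two scales suggest themselves for its resolution. The peaks of the statistic are measured in Rayleigh units $1/N$ \cite{DH}, but the test is derived for a single line in a band of width $2W$. Wu \cite{Wu} recently proved that the weighted taper in the numerator has a main lobe on the scale $1/N$, and named the detection resolution of the test as the motivation. In this paper we compute that resolution, in the sense of the minimal separation between lines, and we compare it with the resolution of the best possible detector.

Index the samples by $n\in I_N:=\{-\frac{N-1}2,\ldots,\frac{N-1}2\}$. Put $e_f:=(e^{i2\pi fn})_{n\in I_N}$, $M_f:=\operatorname{diag}(e_f)$ and $\one:=e_0$. Distances between frequencies are taken modulo $1$. Let $\vv_0,\ldots,\vv_{K-1}\in\mathbb C^N$, $K\ge2$, be orthonormal tapers such that the numbers $u_k:=\vv_k^*\one$ are not all zero. For data $X\in\mathbb C^N$ and weights $\omega_k>0$, set $y_k(f):=\vv_k^*M_f^*X$ and
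\begin{equation}\label{eq:T}
\tilde\mu(f):=\frac{\sum_k\omega_k\bar u_ky_k(f)}{\sum_k\omega_k|u_k|^2}\,,\qquad
T(f):=\frac{(K-1)|\tilde\mu(f)|^2\sum_k\omega_k|u_k|^2}{\sum_k\omega_k|y_k(f)-\tilde\mu(f)u_k|^2}\,.
\end{equation}
Given a threshold $t>0$, the test \emph{reports} $f$ if $T(f)>t$; that is, if the numerator exceeds $t$ times the denominator. With equal weights we call it an \emph{$F$-test}. \emph{Thomson's test} is the $F$-test whose tapers are the first $K$ DPSS of bandwidth $W$. We write $\lambda_k$ for the concentration eigenvalues of the DPSS. A \emph{detector} is any measurable rule that turns $X$ into a set of reported frequencies.

The data are
\begin{equation}\label{eq:model}
X=\sum_j\mu_je_{f_j}+Z\,,
\end{equation}
where the $f_j$ are at mutual distance at least $\Delta$, and $Z$ is a centered circular complex Gaussian vector with covariance $\int_{-1/2}^{1/2}S(f)e_fe_f^*\,df$. The lines, their number and the bounded spectral density $S\geq0$ are unknown. The \emph{power} of a line is $P_j:=N|\mu_j|^2>0$, and the \emph{peak level} $\mathcal M$ is the largest of $\sup S$ and the $P_j$. Take a signal-to-noise ratio $\rho\in[1,\infty]$ and a tolerance $R\ge1$.
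\begin{itemize}
\item The line at $f_j$ is \emph{visible} if $P_j\ge\mathcal M/R$ and $S\le P_j/\rho$ within distance $\Delta$ of $f_j$.
\item A frequency $f$ is \emph{clear} if its distance from every line is at least $1/(N\log N)$, and $\sigma^2\le S\le R\sigma^2$ within distance $\Delta$ of $f$ for some $\sigma>0$ with $\sigma^2\ge\mathcal M/(R\rho)$.
\end{itemize}
All parameters may depend on $N$. A detector \emph{succeeds at $(\Delta,\rho)$} if it reports every visible line and no clear frequency, with probability tending to $1$ uniformly over \eqref{eq:model}. For example, suppose that $S\equiv\sigma^2$ and all powers lie in $[\rho\sigma^2,R\rho\sigma^2]$. Success then gives exact recovery: every line is reported, and every report is within $1/(N\log N)$ of a line. On pure white noise, nothing may be reported.

Our main result identifies the separation at which an $F$-test starts to succeed. Let
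\[
h:=\frac{\pi^{3/2}}{\Gamma(1/4)^2}=0.4236\ldots,\qquad d_F:=\frac{\Gamma(1/4)^2}{2\pi^2}=0.6659\ldots,\qquad d_*:=\frac{\sqrt2}{\pi}=0.4501\ldots
\]

\begin{theorem}\label{thm:F}
Assume $\Delta=d\sqrt{\log N}/N$ with $d>0$ fixed, and $\log R=o(\sqrt{\log N})$.
\begin{itemize}
\item[(a)] If $d>d_F$, take $W=\Delta$, $K=\lfloor2NWh\rfloor$ and $\rho=1/(1-\lambda_{K-1})$. Then $\rho=N^{o(1)}$, and Thomson's test with threshold $t=\rho/(R\log N)^5$ succeeds at $(\Delta,\rho)$.
\item[(b)] If $d<d_F$, no $F$-test succeeds at $(\Delta,\rho)$, whatever the tapers, $K$, $t$ and $\rho\in[1,\infty]$. More precisely, for large $N$, every $F$-test either makes a report on white noise with probability at least $1/40$, or misses a line with probability at least $1/40$ on some $\Delta$-separated sum of lines of equal power $P$ in white noise of level $P/\rho$.
\end{itemize}
\end{theorem}

When the noise is small at all frequencies, parametric methods recover lines at separation of order $1/N$ \cite{Moitra}. The next theorem shows that, when the noise is known to be small only near the lines, the factor $\sqrt{\log N}$ cannot be avoided. Put
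\begin{equation}\label{eq:rhok}
\rho_k:=\min\Big\{\rho,\frac1{1-\lambda_k}\Big\}\,,\qquad\lambda_k=\lambda_k(N,\Delta)\,.
\end{equation}
The \emph{weighted test} is \eqref{eq:T} with the DPSS of bandwidth $W=\Delta$, the weights $\omega_k=\rho_k$ and the threshold $t=\rho/(R\log N)^5$.

\begin{theorem}\label{thm:all}
Assume $\Delta=d\sqrt{\log N}/N$ with $d>0$ fixed, and $\log R=o(\sqrt{\log N})$.
\begin{itemize}
\item[(a)] If $d>d_*$, the weighted test succeeds at $(\Delta,\rho)$ for suitable $K<2NW$ and $\rho=N^{o(1)}$.
\item[(b)] If $d<d_*$, no detector succeeds at $(\Delta,\rho)$, whatever $\rho\in[1,\infty]$. More precisely, for every detector there is a model \eqref{eq:model} with one visible line under which the probability of making any report is at most $o(1)$ larger than under white noise.
\end{itemize}
\end{theorem}

Thus Thomson's test has the optimal order of resolution, and it loses the factor $d_F/d_*=1.479\ldots$ in the constant. To describe lower signal-to-noise ratios, define a decreasing function $\phi:[0,1]\to[0,1]$ by
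\begin{equation}\label{eq:phi}
\phi(H(a)):=H\big(\sqrt{1-a^2}\big)\,,\qquad H(a):=\int_0^a\sqrt{\frac{a^2-x^2}{1-x^2}}\,dx\,,\qquad a\in[0,1]\,.
\end{equation}
Let $\bar\phi(r):=\frac1r\int_0^r\phi$ for $r>0$, and $\bar\phi(0):=\phi(0)=1$.

\begin{theorem}\label{thm:snr}
Assume
\begin{equation}\label{eq:regime}
N\Delta\to\infty\,,\qquad N\Delta\log(R\log N)=o(\log N)\,,
\end{equation}
and that $\frac{\log\rho}{2\pi N\Delta}\to r\in[0,1)$ and $\frac{2N\Delta\log\rho}{\log N}\to\kappa\in(0,\infty)$.
\begin{itemize}
\item[(a)] Let $r\le h$. If $\kappa\phi(r)>1$, a suitably tuned Thomson's test succeeds at $(\Delta,\rho)$. If $\kappa\phi(r)<1$, no $F$-test does.
\item[(b)] If $\kappa\bar\phi(r)>1$, the weighted test with a suitable $K$ succeeds at $(\Delta,\rho)$. If $\kappa\bar\phi(r)<1$, no detector does.
\end{itemize}
\end{theorem}

The two boundaries meet only at $r=0$. In particular, for fixed $R$ and $\log\log N\ll\log\rho\ll\sqrt{\log N}$, Thomson's test has asymptotically the best resolution among all detectors, namely $\Delta\sim\log N/(2N\log\rho)$.

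One comparison explains all three theorems. At a visible line, the $k$-th coefficient fits a pure sinusoid with relative squared error about $1/\rho_k$. White noise produces such a fit with probability about $\prod_k\rho_k^{-1}$, and it has about $N$ frequencies at which to do so. Detection therefore requires $\sum_k\log\rho_k>\log N$. An $F$-test judges all its coefficients by the worst one, so it requires $K\log\rho_{K-1}>\log N$. The constant $d_*$ comes from the area under the graph of $\phi$, and $d_F$ comes from the largest rectangle under that graph. It is thus the denominator of $T$ that limits the resolution. In fact, with the wide bands $W=N^{-\alpha}$ and $K\sim2NW$ discussed in \cite{Wu}, the test fails at every separation $1/N\le\Delta\le(1-\delta)\log N/N$; see Remark \ref{rem:wide}.

Detection limits for sinusoids in white noise are studied in \cite{JN,CEL}. The $F$-statistic is analyzed under dependent noise in \cite{LW}, and the difficulty of calibrating its maximum over frequencies is documented in \cite{KBG}. Karnik, Romberg and Davenport \cite{KRD} showed that discarding tapers protects the spectral estimate against leakage. The weights \eqref{eq:rhok} are in the spirit of Thomson's adaptive weights for that estimate \cite{Thomson}. We know of no earlier determination of the order or the constant of the resolution of the $F$-test, or of the limit in Theorem \ref{thm:all}. Our results are first-order asymptotics. Theorem \ref{thm:F}(b) uses about $1/\Delta$ lines, and we make no claim about the separation needed for a single pair.

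Section \ref{sec:back} collects the facts that we quote. Section \ref{sec:tech} estimates the leakage of the DPSWF and proves the main probabilistic tool, Lemma \ref{lem:hide}, which says that a line surrounded by a spectral gap can be hidden in white noise. The theorems are proved in Section \ref{sec:proof}.

\section{Mathematical Background}\label{sec:back}

Throughout, $L:=\log N$, and $C$ denotes a constant independent of $N$. We write $\CN(m,\Sigma)$ for the circular complex Gaussian law, $\preceq$ for the order on Hermitian matrices, and $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm.

\subsection{A short review of DPSS and DPSWF}

The following facts are from \cite{Slepian}; see also \cite[Section 2]{Wu}. The prolate matrix
\[
\bA:=\int_{-W}^We_fe_f^*\,df
\]
has trace $2NW$ and eigenvalues $1>\lambda_0>\cdots>\lambda_{N-1}>0$. Its real orthonormal eigenvectors $\vv_k$ are the DPSS. The DPSWF $U_k(f)=U_k(f;N,W)$ equals $\vv_k^*e_f$ up to a constant of modulus one. It is real, it has the parity of $k$, it has exactly $k$ zeros in $(-W,W)$, and
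\[
\int_{-1/2}^{1/2}U_k^2=1\,,\qquad\int_{-W}^WU_k^2=\lambda_k\,,\qquad|U_k|\le\sqrt N\,.
\]
Put $\psi_k(x):=\sqrt W\,U_k(Wx)$, $s(x):=\sin(\pi Wx)/\sin(\pi W)$ and $c:=\pi W\sqrt{N^2-1}$. In these variables Slepian's differential equation is
\begin{equation}\label{eq:ode}
(p\psi_k')'+c^2q\psi_k=0\,,\qquad p:=s^2-1\,,\quad q:=s^2-E_k\,,
\end{equation}
where $E_0<E_1<\cdots$. Multiplying by $\psi_k$ and integrating over $[-1,1]$ shows that $E_k>0$.

The vector $\vv_0$ is the top eigenvector of a tridiagonal matrix with positive off-diagonal entries, so its entries may be taken positive. Hence $|U_0|$ is largest at $0$, and
\begin{equation}\label{eq:U0}
U_0(0)^2\ge\frac{\lambda_0}{2W}\,.
\end{equation}

\subsection{Existing results on elliptic integrals and eigenvalues}

Let $\mathsf K$ and $\mathsf E$ be the complete elliptic integrals of the first and second kinds, as functions of the modulus. Then $H(a)=\mathsf E(a)-(1-a^2)\mathsf K(a)$, which increases from $0$ to $1$. With $b:=\sqrt{1-a^2}$, we have \cite[Chapter 19]{DLMF}
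\begin{equation}\label{eq:ell}
\frac{dH}{da}=a\mathsf K(a)\,,\qquad\frac{d\mathsf K}{da}=\frac{H(a)}{ab^2}\,,\qquad H(a)\mathsf K(b)+H(b)\mathsf K(a)=\frac\pi2\,,
\end{equation}
and $\mathsf K(1/\sqrt2)=\Gamma(1/4)^2/(4\sqrt\pi)$. The third identity in \eqref{eq:ell} is Legendre's relation.

The description of $1-\lambda_k$ by elliptic integrals goes back to Slepian \cite{Slepian65,Slepian}. For the continuous operator, see also the uniform bounds of Kulikov \cite{Kulikov}, and the work of Bothner, Deift, Its and Krasovsky \cite{BDIK} on the sine-kernel determinant, where the same two integrals appear. We need this law when $W\to0$ and $NW\to\infty$ together, along with a pointwise leakage bound, so we include a proof in Lemma \ref{lem:dpswf}. The law itself is not new.

The constant $d_*$ has a counterpart in random matrix theory. The determinant $\det(I-\bA)$ is the probability that a Haar unitary matrix has no eigenvalue in a given arc of length $4\pi W$. At $W=d_*\sqrt L/N$ this length is $\sqrt{32L}/N$, the size of the largest eigenvalue gap \cite{BB}. We do not use that result.

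\section{Technical lemmas}\label{sec:tech}

We first compute the area and the largest rectangle under the graph of $\phi$.

\begin{lemma}\label{lem:phi}
The function $\phi$ is a continuous decreasing involution of $[0,1]$ with fixed point $h$, and $\int_0^1\phi=\pi/8$. The function $\theta\phi(\theta)$ increases on $[0,h]$ and decreases on $[h,1]$.
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, $\phi$ is a continuous decreasing involution. Put $g(a):=H(a)\mathsf K(b)$, so that $g(a)+g(b)=\pi/2$. At $a=b$ this gives $H(1/\sqrt2)=\pi/(4\mathsf K(1/\sqrt2))=h$.

We have $dH(a)=a\mathsf K(a)\,da$ and $dH(b)=-a\mathsf K(b)\,da$. Hence $\int_0^1\phi=\int_0^1ag(b)\,da$, and integration by parts gives $\int_0^1\phi=\int_0^1ag(a)\,da$. The average of these two expressions is $\pi/8$.

Finally, $\frac d{da}[H(a)H(b)]=a(g(b)-g(a))$, so it suffices to show that $g$ increases. By \eqref{eq:ell},
\[
g'(a)=a\Big(\mathsf K(a)\mathsf K(b)-\frac{H(a)H(b)}{a^2b^2}\Big)\,.
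\]
This is positive because $H(a)=\int_0^ax\mathsf K(x)\,dx<a^2\mathsf K(a)$.
\end{proof}

\begin{lemma}\label{lem:dpswf}
Assume $W\to0$, $NW\to\infty$ and $k/(2NW)\to\theta\in[0,1)$. Then
\begin{equation}\label{eq:eig}
\log\frac1{1-\lambda_k}=2\pi NW\big(\phi(\theta)+o(1)\big)\,.
\end{equation}
Moreover, for large $N$, all $j\le k$ and $W\le|f|\le1/2$,
\begin{equation}\label{eq:leak}
|U_j(f)|\le CNW\,\frac{\sqrt{(1-\lambda_j)W}}{|f|}\,.
\end{equation}
\end{lemma}

\begin{proof}
Write $\theta=H(a)$, and drop the index of $\psi_k$ and $E_k$. Note that $c\sim\pi NW$, and that $s(x)\to x$ in $C^1$ on compact sets. As in \cite{SB,Wu}, we use Sonin's function
\[
\mathcal E:=\psi^2+\frac{p\psi'^2}{c^2q}\,,\qquad\mathcal E'=-\frac{(pq)'\psi'^2}{c^2q^2}\,.
\]

\emph{Step 1: outside the band.} This step applies to every index with $E<1$, and its constants are absolute. On $[1,\frac1{2W}]$ the product $pq$ increases. Hence $\psi^2\le\mathcal E\le\psi(1)^2$ there. In particular $\psi(1)\ne0$, and we may assume $\psi(1)>0$.

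From $p\psi'(x)=-c^2\int_1^xq\psi$ and $p(x)\ge(x-1)/C$ we get $|\psi'|\le Cc^2\psi(1)$ on $[1,2]$. Therefore
\begin{equation}\label{eq:low}
1-\lambda_k=2\int_1^{1/(2W)}\psi^2\ge\frac{\psi(1)^2}{Cc^2}\,.
\end{equation}
On $[2,\frac1{2W}]$ the function $\Psi:=\sqrt p\,\psi$ solves $\Psi''+V\Psi=0$, where
\[
V=c^2\Big(1+\frac{1-E}p\Big)+\pi^2W^2\Big(1+\frac{\cot^2(\pi W)}{p^2}\Big)\,.
\]
Since $V$ decreases, so does $V\Psi^2+\Psi'^2$. Its value at $2$ is at most $Cc^2\psi(1)^2$, because $\mathcal E(2)\le\psi(1)^2$. On this interval $V\ge c^2$ and $p(x)\ge x^2/C$. We conclude that
\begin{equation}\label{eq:up}
|\psi(x)|\le\frac{C\psi(1)}x\quad\text{on }\Big[1,\frac1{2W}\Big]\,,\qquad1-\lambda_k\le C\psi(1)^2\,.
\end{equation}
Together, \eqref{eq:low} and \eqref{eq:up} give \eqref{eq:leak} whenever $E_j<1$.

\emph{Step 2: the turning point.} If $E<1$, let $x_0\in(0,1)$ solve $s(x_0)^2=E$. On $[x_0,1]$ we have $q\geq0$ and $|p|\psi'(x)=-c^2\int_x^1q\psi$. So $\psi$ is positive and decreasing on $[x_0,1]$, and its $k$ zeros in $(-1,1)$ lie in $(-x_0,x_0)$.

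Suppose that $E\to a_1^2<1$ along a subsequence. Sturm's comparison theorem, applied on the intervals of a fine partition, gives
\[
k=\frac c\pi\int_{-a_1}^{a_1}\sqrt{\frac{a_1^2-x^2}{1-x^2}}\,dx+o(c)=2NW\big(H(a_1)+o(1)\big)\,,
\]
so $a_1=a$. If instead $\liminf E\ge1$ along a subsequence, the same comparison gives $\theta\ge H(a_1)$ for every $a_1<1$, which is false. Hence $E\to a^2<1$. Since $E_j\le E_k$ for $j\le k$, \eqref{eq:leak} follows.

\emph{Step 3: between the turning point and the band edge.} On $[x_0,1]$ put $z:=-|p|\psi'/(c\psi)\ge0$ and $z_0:=\sqrt{|p|q}$. Since $|p|$ and $\psi$ decrease and $q\le1$,
\[
(p\psi')^2(x)=c^2\int_x^1|p|q\,(-\psi^2)'\le c^2|p(x)|\psi(x)^2\,.
\]
So both $z$ and $z_0$ lie in $[0,\sqrt{|p|}\,]$. By \eqref{eq:ode}, $z'=c(z^2-z_0^2)/|p|$. Integrating the derivative of $\frac12(z-z_0)^2$ gives
\[
c\int_{x_0}^1\frac{(z-z_0)^2(z+z_0)}{|p|}=-\frac{z(x_0)^2}2+\int_{x_0}^1(z-z_0)z_0'\le\int_{x_0}^1|z_0'|\le1\,,
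\]
because $z_0$ is unimodal and at most $1/2$. Thus $\int_{x_0}^1|z-z_0|^3\le1/c$. Also $|z-z_0|/|p|\le C(1-x)^{-1/2}$, so $\int_{x_0}^1|z-z_0|/|p|\to0$. It follows that
\begin{equation}\label{eq:tunnel}
\frac1c\log\frac{\psi(x_0)}{\psi(1)}=\int_{x_0}^1\frac z{|p|}\longrightarrow\int_a^1\sqrt{\frac{x^2-a^2}{1-x^2}}\,dx=\phi(\theta)\,.
\end{equation}
The last equality comes from the substitution $x\mapsto\sqrt{1-x^2}$.

\emph{Step 4: normalization.} We have $\psi(x_0)\le\sqrt{NW}$. So \eqref{eq:up} and \eqref{eq:tunnel} give $\lambda_k\to1$.

Fix $\epsilon>0$. On $[0,x_0]$ the function $|p|$ is bounded below, and the vector $(\psi,p\psi'/c)$ has norm at most $2\psi(x_0)$ at $x_0$. By Gronwall's inequality, its norm is at most $2e^{C\epsilon c}\psi(x_0)$ on $[\max(0,x_0-\epsilon),x_0]$. If $x_0>\epsilon$, then $\mathcal E$ increases on $[0,x_0-\epsilon]$, and $|q(x_0-\epsilon)|\ge\epsilon^2/C$. In either case
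\[
\lambda_k\le2\max_{[0,1]}\psi^2\le C\epsilon^{-2}e^{C\epsilon c}\psi(x_0)^2\,.
\]
Since $\epsilon$ is arbitrary, $\log\psi(x_0)=o(c)$. Now \eqref{eq:eig} follows from \eqref{eq:low}, \eqref{eq:up} and \eqref{eq:tunnel}.
\end{proof}

For $\theta\in[0,1)$ put $G_r(\theta):=\min\{1,\phi(\theta)/r\}$ if $r>0$, and $G_0:=1$.

\begin{lemma}\label{lem:area}
Assume $\Delta\to0$, $N\Delta\to\infty$, $\rho_0\to\infty$ and $\log\rho_0/(2\pi N\Delta)\to r\in[0,1]$. Put $B:=2N\Delta\log\rho_0$. Then, for fixed $\theta\in(0,1)$,
\[
\frac1B\sum_{k<\lfloor2N\Delta\theta\rfloor}\log\rho_k\to\int_0^\theta G_r\,,\qquad
\frac1B\sum_{k=0}^{N-1}\log\rho_k\to\int_0^1G_r=\bar\phi(r)\,.
\]
Moreover, $B^{-1}\max_k(k+1)\log\rho_k$ tends to $\phi(r)$ if $r\le h$, and to $h^2/r$ if $r\ge h$.
\end{lemma}

\begin{proof}
Let $n=\lfloor2N\Delta\theta\rfloor$. By \eqref{eq:eig}, $\log\rho_n/\log\rho_0\to G_r(\theta)$. Bounded convergence gives the first limit.

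For large $N$ we have $\log\rho_k\le2\lambda_k\log\rho_0$ for every $k$, as one sees by treating $\lambda_k\ge1/2$ and $\lambda_k<1/2$ separately. Since $\lambda_n\to1$ and $\sum_k\lambda_k=2N\Delta$,
\[
\sum_{k\ge n}\log\rho_k\le2B(1-\theta+o(1))\,.
\]
Letting $\theta\to1$ gives the second limit. Its value is $\bar\phi(r)$, because $\int_0^1\min\{r,\phi\}=\int_0^r\phi$ for a decreasing involution.

For $k\ge n$, monotonicity gives $(k+1)\log\rho_k\le n\log\rho_n+\sum_{j\ge n}\log\rho_j$. So the normalized maximum tends to $\sup_{\theta<1}\theta G_r(\theta)$, and Lemma \ref{lem:phi} evaluates this supremum.
\end{proof}

The next lemma is an instance of the fourth moment method \cite{Berger}.

\begin{lemma}\label{lem:quad}
Let $x\sim\CN(m,\Sigma)$ with $\Sigma$ invertible, let $J\ne0$ be Hermitian, and put $Y:=x^*Jx$. Then $\operatorname{Var}Y\ge\tr(\Sigma J\Sigma J)$. If $\EE Y\ge-\epsilon\sqrt{\operatorname{Var}Y}$ with $0\le\epsilon\le1/6$, then $\mathbb P(Y>0)\ge(1/6-\epsilon)^2$.
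\end{lemma}

\begin{proof}
Let $\beta_i$ be the eigenvalues of $\Sigma^{1/2}J\Sigma^{1/2}$. Then $Y=\sum_i\beta_i|\nu_i+g_i|^2$, with constants $\nu_i$ and independent standard complex Gaussians $g_i$. The second and fourth cumulants of $Y$ are
\[
\sum_i\beta_i^2(1+2|\nu_i|^2)\qquad\text{and}\qquad6\sum_i\beta_i^4(1+4|\nu_i|^2)\,.
\]
This gives the variance bound. It also shows that the standardized variable $Y_0$ has $\EE Y_0^4\le9$. By H\"older's inequality $\EE|Y_0|\ge1/3$, and hence $\frac16\le\EE(Y_0)_+\le\epsilon+\sqrt{\mathbb P(Y_0>\epsilon)}$.
\end{proof}

Both impossibility results rest on the following lemma. Its second step is the truncated second moment method of minimax testing \cite{IS}. Its first step supplies the independence that this method needs.

\begin{lemma}\label{lem:hide}
Fix $\delta\in(0,1)$ and put $m:=\lfloor N^{1-\delta/2}\rfloor$. Assume $1\le N\Delta\le L$, and let $\bA$ have bandwidth $\Delta$. Suppose that $\mu\in\mathbb C$ and $\Sigma$ satisfy
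\[
I-\bA\preceq\Sigma\preceq I\,,\qquad\|\Sigma^{-1}\|=N^{o(1)}\,,\qquad N|\mu|^2-\log\det\Sigma\le(1-\delta)L\,.
\]
Let $x\sim Q:=\CN(\mu\one,\Sigma)$, and let $j$ be independent of $x$ and uniform on $\{0,\ldots,m-1\}$. Then the total variation distance between the law of $M_{j/m}x$ and $\CN(0,I)$ tends to $0$.
\end{lemma}

\begin{proof}
\emph{Step 1: splitting white noise into bands.} Let $\mathbf B$ be the square root of the prolate matrix of bandwidth $1/(2m)$. The bands centered at the points $l/m$ tile the circle, so $\sum_{l<m}M_{l/m}\mathbf B^2M_{l/m}^*=I$. For independent vectors $g_0,\ldots,g_{m-1}$ put
\[
X:=\sum_{l<m}M_{l/m}\mathbf Bg_l\,.
\]
If all $g_l$ are $\CN(0,I)$, then so is $X$. Now let $g_j\sim Q$ for one index $j$, and write $\Xi:=I-\Sigma$. Then $M_{j/m}^*X$ has the law $Q':=\CN(\mu\mathbf B\one,I-\mathbf B\Xi\mathbf B)$.

We claim that $Q'$ is close to $Q$. We have $(I-\mathbf B)^2\preceq I-\mathbf B^2$. For $|f|\le\Delta\le1/(4m)$, the decay of the Dirichlet kernel therefore gives
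\[
\|(I-\mathbf B)e_f\|^2\le\int_{\frac1{2m}<|f'|\le\frac12}|e_f^*e_{f'}|^2\,df'\le2\int_{1/(4m)}^\infty\frac{dv}{4v^2}=2m\,.
\]
Since $\Xi^2\preceq\Xi\preceq\bA$, integrating over $f$ gives $\|(I-\mathbf B)\Xi\|_{\rm HS}^2\le4m\Delta$. Consequently
\[
\|\mu(I-\mathbf B)\one\|^2\le\frac{2mL}N\,,\qquad\|\Xi-\mathbf B\Xi\mathbf B\|_{\rm HS}^2\le16m\Delta\,.
\]
Both bounds are $N^{-\delta/2+o(1)}$. The Kullback--Leibler divergence of $Q'$ from $Q$ is, for large $N$, at most $\|\Sigma^{-1}\|$ times the first plus $\|\Sigma^{-1}\|^2$ times the second. So it tends to $0$. By Pinsker's inequality, $X$ with a uniform $j$ is within $o(1)$ of $M_{j/m}x$ in total variation.

\emph{Step 2: one altered band among $m$.} Let $\mathcal L$ be the density of $Q$ with respect to $\CN(0,I)$. It remains to show that $m^{-1}\sum_l\mathcal L(g_l)\to1$ in mean when all $g_l$ are standard.

Under $Q$, the variable $\log\mathcal L$ has mean
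\[
N|\mu|^2-\log\det\Sigma-\tr\Xi\le(1-\delta)L
\]
and variance $\tr\Xi^2+2|\mu|^2\one^*\Sigma\one\le4L$. Let $\tilde{\mathcal L}$ equal $\mathcal L$ where $\mathcal L\le N^{1-3\delta/4}$, and $0$ elsewhere. Chebyshev's inequality gives
\[
\EE\tilde{\mathcal L}(g_l)=Q(\mathcal L\le N^{1-3\delta/4})\to1\,.
\]
So the truncation changes the average by $o(1)$ in mean. The truncated average has variance at most $N^{1-3\delta/4}/m\to0$, which finishes the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:F}, \ref{thm:all} and \ref{thm:snr}}\label{sec:proof}

We prove three lemmas in terms of the numbers $\rho_k$, and then apply Lemma \ref{lem:area}. In these lemmas we assume \eqref{eq:regime}, $\delta\in(0,1)$ is fixed, and $\bA$ and $\lambda_k$ refer to the bandwidth $\Delta$. By \eqref{eq:regime} and \eqref{eq:eig},
\begin{equation}\label{eq:small}
N\Delta=o(L)\,,\qquad\rho_0\le\frac1{1-\lambda_0}=e^{O(N\Delta)}=N^{o(1)}\,.
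\end{equation}

\begin{lemma}[When the weighted test succeeds]\label{lem:success}
Let $K=\lfloor2N\Delta\theta\rfloor$ with $\theta\in(0,1)$ fixed. Suppose
\[
\limsup\frac{\log\rho}{2\pi N\Delta}<1-\phi(\theta)\,,\qquad\sum_{k<K}\log\rho_k\ge(1+\delta)L\,.
\]
Then the weighted test with $K$ tapers succeeds at $(\Delta,\rho)$.
\end{lemma}

\begin{proof}
Put $\Lambda:=RL$, so that $t=\rho/\Lambda^5$. For large $N$ we have $K\le L$ and $\rho_0=\rho=N^{o(1)}$. Since $K\log\rho\ge L$ and $K\log\Lambda=o(L)$,
\begin{equation}\label{eq:big}
\Lambda^K=N^{o(1)}\,,\qquad\rho/\Lambda^C\to\infty\quad\text{for every fixed }C\,.
\end{equation}
The test is scale invariant, so we assume $\mathcal M=1$. Then $|\mu_j|\le N^{-1/2}$.

\emph{Step 1: noise and distant lines.} Fix $f$. At most two lines are at distance less than $\Delta$ from $f$. Let $z_k(f)$ be what remains of $y_k(f)$ when these lines are removed, and let $\bar S(f)$ be the supremum of $S$ within distance $\Delta$ of $f$. By \eqref{eq:leak} and the separation, the other lines contribute at most
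\[
CN^{-1/2}N\Delta\sqrt{(1-\lambda_k)\Delta}\sum_{1\le l\le1/\Delta}\frac1{l\Delta}\le CL^{3/2}\sqrt{1-\lambda_k}
\]
to $z_k(f)$. The noise contributes a centered Gaussian of variance at most $\bar S(f)+1-\lambda_k$. So, with probability at least $1-N^{-3}$,
\begin{equation}\label{eq:z}
|z_k(f)|^2\le CL^3\big(\bar S(f)+1-\lambda_k\big)\quad\text{for all }k<K\,.
\end{equation}
We use \eqref{eq:z} at $O(N^2)$ nonrandom frequencies, and work on the event that it holds at all of them.

In particular, $|y_k|\le CL^{3/2}$ on a grid of $8N$ equally spaced points. Bernstein's inequality $\sup|y_k'|\le\pi N\sup|y_k|$ extends this bound to all $f$, and it then gives
\begin{equation}\label{eq:lip}
\sup_f|y_k'(f)|\le NL^2\,.
\end{equation}

\emph{Step 2: visible lines are reported.} Write $\|y\|_\rho^2:=\sum_{k<K}\rho_k|y_k|^2$. At a visible line we have $y(f_j)=\mu_ju+z(f_j)$, $\bar S(f_j)\le P_j/\rho$ and $RP_j\ge1$. By \eqref{eq:z} and \eqref{eq:U0},
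\[
\|z\|_\rho^2\le CKRL^3P_j\,,\qquad\|\mu_ju\|_\rho^2\ge\rho|\mu_j|^2U_0(0)^2\ge\rho P_j/L\,.
\]
The vector $\tilde\mu u$ is the orthogonal projection of $y$ onto $\mathbb Cu$ in this norm. So the denominator of $T(f_j)$ is at most $\|z\|_\rho^2$. By \eqref{eq:big}, the numerator is at least
\[
(K-1)\big(\|\mu_ju\|_\rho-\|z\|_\rho\big)^2\ge(K-1)\rho P_j/(2L)\,.
\]
Hence $T(f_j)\ge\rho/(CRL^4)>t$.

\emph{Step 3: what a false report implies.} Divide $[-1/2,1/2]$ into $\lceil N^{1+\delta/2}\rceil$ equal cells. In each cell that contains a clear frequency, fix one such frequency $f$, with its level $\sigma^2\ge1/(R\rho)$. By \eqref{eq:lip}, each $y_k$ varies by at most $\sigma/\sqrt\rho$ on the cell.

Suppose that some $f'$ in the cell is reported, and put $\tilde\mu:=\tilde\mu(f')$ and $\nu:=\sqrt N|\tilde\mu|$. Since $\|u\|_\rho^2\le\rho N$, the inequality $T(f')>t$ gives $\|y(f')-\tilde\mu u\|_\rho^2\le\Lambda^6\nu^2$. Therefore
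\begin{equation}\label{eq:fit}
|y_k(f)-\tilde\mu u_k|\le\frac{\Lambda^3\nu+\sigma}{\sqrt{\rho_k}}\quad\text{for all }k<K\,.
\end{equation}

\emph{Step 4: the fitted amplitude is at the noise level.} We show that $\nu\le\Lambda^C\sigma$. To do so we cancel the nearby lines with an annihilating filter, as in Prony's method. Let $\xi_1,\xi_2$ be the offsets from $f$ of the lines at distance less than $\Delta$. Use the value $1/N$ for any that is missing. Then $1/(NL)\le|\xi_i|<\Delta$. Put $n:=\lfloor N/L\rfloor$, and define $v\in\mathbb C^N$ by
\[
v^*e_\xi=U_0(\xi;N-2n,\Delta)\,\sin(\pi n(\xi-\xi_1))\,\sin(\pi n(\xi-\xi_2))\,.
\]
This is possible because the right side is a combination of the $e^{i2\pi\xi l}$ with $l\in I_N$. We have $\|v\|\le1$ and $v^*e_{\xi_i}=0$. Since $n|\xi_i|=o(1)$, we have $|\sin(\pi n\xi_i)|\ge L^{-2}$. So \eqref{eq:U0} gives $|v^*\one|\ge\sqrt NL^{-5}$.

Expand $v=\sum_{k<N}\alpha_k\vv_k$. By \eqref{eq:eig} and the first hypothesis of the lemma,
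\begin{equation}\label{eq:alpha}
\sum_{k<N}|\alpha_k|^2(1-\lambda_k)=v^*(I-\bA)v\le1-\lambda_0(N-2n,\Delta)\le\frac{1-\lambda_K}\rho\,.
\end{equation}
In particular, the part of $v$ with $k\ge K$ has norm at most $\rho^{-1/2}$. By \eqref{eq:big}, this gives
\[
\Big|\sum_{k<K}\bar\alpha_ku_k\Big|\ge\sqrt N\big(L^{-5}-\rho^{-1/2}\big)\ge\tfrac12\sqrt NL^{-5}\,.
\]
For the same reason, and because $v$ annihilates them, the nearby lines contribute at most $2\rho^{-1/2}$ to $\sum_{k<K}\bar\alpha_ky_k(f)$. We bound the rest of this sum by \eqref{eq:z} and \eqref{eq:alpha}, using $\bar S(f)\le R\sigma^2$ and $1/\rho\le R\sigma^2$. The result is
\[
\Big|\sum_{k<K}\bar\alpha_ky_k(f)\Big|\le\Lambda^C\sigma\,.
\]
Finally, $|\alpha_k|^2/\rho_k\le1/\rho$ by \eqref{eq:rhok} and \eqref{eq:alpha}. Pairing \eqref{eq:fit} with the $\alpha_k$ now yields
\[
\tfrac12L^{-5}\nu\le\Lambda^C\sigma+K\rho^{-1/2}(\Lambda^3\nu+\sigma)\,.
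\]
By \eqref{eq:big}, the term with $\nu$ on the right is absorbed by the left side. Thus $\nu\le\Lambda^C\sigma$.

\emph{Step 5: a volume bound.} Round $\sqrt N\tilde\mu$ to a square lattice of mesh $\sigma/\sqrt\rho$. By Step 4 and \eqref{eq:fit}, a report in the cell forces $y(f)$ into one of at most $\Lambda^C\rho$ nonrandom polydiscs with radii $\Lambda^C\sigma/\sqrt{\rho_k}$, $k<K$.

Since $f$ is clear, the covariance of $y(f)$ is at least $\sigma^2\operatorname{diag}(\lambda_0,\ldots,\lambda_{K-1})\succeq\sigma^2I/2$. So the density of $y(f)$ is at most $(2/(\pi\sigma^2))^K$. The polydiscs therefore have total probability at most
\[
\Lambda^{CK}\rho\prod_{k<K}\rho_k^{-1}\le N^{-1-\delta+o(1)}\,.
\]
The sum over the cells tends to $0$. All the bounds are uniform over \eqref{eq:model}.
\end{proof}

\begin{lemma}[When every detector fails]\label{lem:none}
Suppose $\sum_{k<N}\log\rho_k\le(1-\delta)L$. Then the conclusion of Theorem \ref{thm:all}(b) holds at $(\Delta,\rho)$.
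\end{lemma}

\begin{proof}
Put a line of power $1$ at frequency $0$. Let $S=1/\rho$ on $[-\Delta,\Delta]$ and $S=1$ elsewhere. The line is visible, and it stays visible when the whole spectrum is translated. The noise covariance is $\Sigma=I-(1-1/\rho)\bA$. Its eigenvalues are $1-\lambda_k+\lambda_k/\rho\ge1/\rho_k$. By \eqref{eq:small}, Lemma \ref{lem:hide} applies with $\delta/2$ in place of $\delta$.

So the probability of making any report, averaged over the translations by $j/m$, is within $o(1)$ of its value under white noise. For one of the translations the probability is at most this average. Under white noise every frequency is clear, so the detector does not succeed.
\end{proof}

In the next lemma the tapers are arbitrary. The DPSS enter only through the min-max principle.

\begin{lemma}[When an $F$-test fails]\label{lem:noF}
Consider an $F$-test with $K$ orthonormal tapers such that $(K-1)\log\rho_{K-2}\le(1-\delta)L$. For large $N$, one of the two alternatives in Theorem \ref{thm:F}(b) holds for this test.
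\end{lemma}

\begin{proof}
Let $\mathcal V$ be the span of the tapers. Let $w$ be the normalized projection of $\one$ onto $\mathcal V$; for the DPSS, this is the weighted taper of \cite{Wu}. Let $\Pi$ be the projection onto the orthogonal complement of $w$ in $\mathcal V$. The test reports $f$ exactly when
\[
(M_f^*X)^*J(M_f^*X)>0\,,\qquad J:=(K-1)ww^*-t\Pi\,.
\]

\emph{Step 1: a random set of lines.} Let $\upsilon$ be uniform on $[0,1)$. Place lines at $0$ and at all points $(l+\upsilon)\Delta\le1-\Delta$ with $l=1,2,\ldots$. This set is $\Delta$-separated, and its nonzero points have intensity $1/\Delta$ on $[\Delta,1-\Delta]$. Give the lines modulus $\sqrt\Delta$ and independent uniform phases. Add white noise of level $\beta:=N\Delta/\rho$. Every line is then visible, and
\[
\EE XX^*=\Omega:=\Delta\one\one^*+(I-\bA)+\beta I\,.
\]
Suppose $\tr(J\Omega)\le0$. Then, for some fixed choice of $\upsilon$ and the phases, the expectation of $X^*JX$ over the noise is at most $0$. If $\beta=0$, the line at $0$ is missed. If $\beta>0$, it is missed with probability at least $1/36$, by Lemma \ref{lem:quad} applied to $-J$. This is the second alternative. From now on we assume $\tr(J\Omega)>0$.

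\emph{Step 2: a Gaussian vector that the test treats similarly.} Put
\[
\mu:=\sqrt{\frac\Delta{1+\beta}}\,,\qquad\Sigma_0:=I-\frac{\bA}{1+\beta}\,,\qquad\tau:=\tr(\Pi\Sigma_0)\,,\qquad\eta:=\min\Big\{1,\frac\tau{L^2}\Big\}\,.
\]
Then $\Omega=(1+\beta)(\mu^2\one\one^*+\Sigma_0)$. Let $\Pi'$ be the orthogonal projection onto $\bA^{1/2}\mathcal V$, and define
\[
\Sigma:=I-\frac{1-\eta}{1+\beta}\,\bA^{1/2}\Pi'\bA^{1/2}\,.
\]
We have $I-\bA\preceq\Sigma_0\preceq\Sigma\preceq I$ and $\Sigma\succeq\eta I$. On $\mathcal V$, which contains the range of $J$, the matrix $\Sigma$ agrees with $\Sigma_0+\frac\eta{1+\beta}\bA$. For $x\sim\CN(\mu\one,\Sigma)$ and $Y:=x^*Jx$, it follows that
\begin{align*}
\EE Y&=\frac{\tr(J\Omega)+\eta\tr(J\bA)}{1+\beta}\ge-2N\Delta\,\eta t\,,\\
\operatorname{Var}Y&\ge\tr(\Sigma J\Sigma J)\ge\eta\tr(J^2\Sigma)\ge\eta t^2\tau\,.
\end{align*}
Hence
\begin{equation}\label{eq:ratio}
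\frac{\EE Y}{\sqrt{\operatorname{Var}Y}}\ge-2N\Delta\sqrt{\frac\eta\tau}\ge-\frac{2N\Delta}L=o(1)\,.
\end{equation}
By Lemma \ref{lem:quad}, $\mathbb P(Y>0)\ge1/36-o(1)$. So for every $f$, on the data $M_fx$ the test reports $f$ with at least this probability.

\emph{Step 3: hiding that vector in white noise.} The range of $\Pi$ has dimension $K-1$. By the min-max principle, it contains a unit vector $v$ with $v^*\bA v\le\lambda_{K-2}$. Since $\beta\ge1/\rho$,
\[
\tau\ge1-\frac{\lambda_{K-2}}{1+\beta}\ge\max\Big\{1-\lambda_{K-2},\frac\beta{1+\beta}\Big\}\ge\frac1{2\rho_{K-2}}\,.
\]
The matrix $\bA^{1/2}\Pi'\bA^{1/2}/(1+\beta)$ has eigenvalues in $[0,1]$ and trace at most $\min\{K,2N\Delta\}$. By convexity, $-\log(1-(1-\eta)\lambda)\le\lambda\log(1/\eta)$ for $\lambda\in[0,1]$. Using \eqref{eq:regime} and \eqref{eq:small}, we obtain
\[
-\log\det\Sigma\le\min\{K,2N\Delta\}\log(2L^2\rho_{K-2})\le(K-1)\log\rho_{K-2}+o(L)\,.
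\]
Also $N\mu^2\le N\Delta=o(L)$ and $\|\Sigma^{-1}\|\le1/(1-\lambda_0)=N^{o(1)}$. So Lemma \ref{lem:hide} applies with $\delta/2$ in place of $\delta$. Together with Step 2, it shows that the test makes a report on white noise with probability at least $1/36-o(1)$. This is the first alternative.
\end{proof}

\begin{remark}\label{rem:wide}
Suppose that $K/L^2\to\infty$, as happens for $W=N^{-\alpha}$ with $\alpha\in(0,1)$ and $K\sim2NW$. Then the conclusion of Lemma \ref{lem:noF} holds for all $1\le N\Delta\le(1-\delta)L$, without \eqref{eq:regime}. Indeed, $\tau\ge K-1-2N\Delta\gg L^2$, so $\eta=1$ and $\Sigma=I$. The middle term of \eqref{eq:ratio} still tends to $0$, and Lemma \ref{lem:hide} applies because $N\mu^2\le(1-\delta)L$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:F}]
The assumptions imply \eqref{eq:regime}. Note that $4\pi h^2=d_F^{-2}$.

In (a), we have $\rho_k=\rho$ for all $k<K$, so the weighted test is Thomson's test. By \eqref{eq:eig}, $\log\rho\sim2\pi N\Delta h$, and hence $K\log\rho\sim(d/d_F)^2L$. Since $h<1-h=1-\phi(h)$, Lemma \ref{lem:success} applies.

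For (b), the numbers $\rho_k$ are largest when $\rho=\infty$. In that case Lemma \ref{lem:area} holds with $r=1$ and $B\sim4\pi d^2L$. So for every $\rho$,
\[
\max_k(k+1)\log\rho_k\le\big((d/d_F)^2+o(1)\big)L\,,
\]
and Lemma \ref{lem:noF} applies to every sequence of $F$-tests.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
By Lemma \ref{lem:phi}, $4\pi d^2\int_0^1\phi=(d/d_*)^2$.

In (a), choose $r<1$ with $4\pi d^2\int_0^r\phi>1$, and put $\rho:=e^{2\pi rN\Delta}=N^{o(1)}$. Then choose $\theta<1$ so that $\phi(\theta)<1-r$ and $4\pi d^2r\int_0^\theta G_r>1$. Lemmas \ref{lem:area} and \ref{lem:success} give the claim.

In (b), comparison with $\rho=\infty$ gives $\sum_k\log\rho_k\le((d/d_*)^2+o(1))L$, and Lemma \ref{lem:none} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:snr}]
Here $\rho\to\infty$, and $\rho_0=\rho$ for large $N$ because $r<1$. So Lemma \ref{lem:area} holds with $B\sim\kappa L$. The two negative statements follow from Lemmas \ref{lem:noF} and \ref{lem:none}.

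Suppose $r\le h$ and $\kappa\phi(r)>1$. Choose $\theta<\phi(r)$ so close to $\phi(r)$ that $\kappa\theta>1$ and $\phi(\theta)<1/2$. Then $r<\phi(\theta)<1-r$. By \eqref{eq:eig}, $\rho_k=\rho$ for all $k<\lfloor2N\Delta\theta\rfloor$. So the test in Lemma \ref{lem:success} is Thomson's test, and it succeeds.

Suppose $\kappa\bar\phi(r)>1$. Choose $\theta<1$ with $\phi(\theta)<1-r$ and $\kappa\int_0^\theta G_r>1$. Lemma \ref{lem:success} then shows that the weighted test succeeds.
\end{proof}

\end{document}
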